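# Predetermined Positive Step Sizes Speed Up Competitive Gradient Descent on Quadratic Zero-Sum Games by a Factor $(\log\kappa)^{1+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polymatrix competitive gradient descent (PCGD) converges locally with a step size that does not depend on how strongly the players compete. We ask how much faster it can be if its step sizes follow a predetermined positive schedule. We study the worst case over quadratic games of any dimension with pairwise zero-sum interactions of any strength, where the players' own Hessians have eigenvalues in $[\mu,\kappa\mu]$. These games govern local convergence on smooth games of the same type. A constant step size needs $\Theta(\kappa)$ iterations per digit of accuracy. For large $\kappa$, we show that a harmonic schedule needs only $O(\kappa/\log\kappa)$, in runs of length at least $480\kappa$. We then prove that every predetermined positive schedule needs $\Omega\big(\kappa/(\log\kappa\,(\log\log\kappa)^{C})\big)$, for an absolute constant $C$. Among nonincreasing schedules, the order $\kappa/\log\kappa$ is exact. Without interactions, by comparison, Chebyshev step sizes need $O(\sqrt\kappa)$.

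## 1 Introduction

**Competitive gradient methods.** Competitive gradient descent [2] and its $n$-player extension PCGD [1] treat the interactions between players implicitly and each player's own curvature explicitly. Ma et al. [1] prove local convergence for step sizes below $1/(4\|S\|)$, where $S$ is the symmetric part of the game Hessian. (Their proof uses $S\succeq0$, which holds throughout this paper.) The antisymmetric part $A$ may be arbitrarily large. They argue that the freedom to take larger steps makes the method faster. With a constant step size, however, each digit of accuracy costs order $\kappa$ iterations, where $\kappa$ is the condition number of $S$.

**Acceleration by step sizes.** For a single player, a schedule with some very long steps does much better. On quadratics, Chebyshev step sizes reduce the cost to $\sqrt\kappa$ [3]. On smooth strongly convex functions, the silver schedule reduces it to about $\kappa^{0.79}$ [4]. That rate extends to proximal gradient descent [5], and its exponent was recently shown to be optimal [6, 7].

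**Schedules for games.** Schedules have also been designed for gradient descent-ascent [8] and for the extragradient method [9]. These methods are explicit, so their steps depend on the strength of the interactions. The closest work to ours is that of Chen and Wei [10]. They obtain the cost $\kappa$ for the implicit-explicit iteration studied here, and $\sqrt\kappa$ after adding momentum, both independently of $A$. For schedules alone, the bounds we know from the literature are $O(\kappa)$, from constant steps, and $\Omega(\sqrt\kappa)$, from the case $A=0$. The difficulty is that $S$ and $A$ do not commute. The iteration cannot be reduced to a scalar polynomial, and the order of the steps matters.

**Our contributions.** We close this gap up to a power of $\log\log\kappa$. The results concern predetermined positive step sizes, large $\kappa$, and the worst case over quadratic games with pairwise zero-sum interactions of any strength and dimension.

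- Step sizes proportional to $1/k$ beat every constant step size by a factor of order $\log\kappa$, in runs of length at least $480\kappa$ (Theorem 2).
- No schedule gains more than a factor of order $\log\kappa\,(\log\log\kappa)^C$. A schedule that gains more on uncoupled problems increases the error on some two-player zero-sum game (Theorem 3).
- No nonincreasing schedule gains more than a factor of order $\log\kappa$ (Theorem 4).

## 2 PCGD with a Step Size Schedule

**Setting and notation.** Player $i$ chooses $\theta^i$ to minimize $L^i(\theta^1,\dots,\theta^n)$. As in [1], $\xi=(\nabla_iL^i)_i$ is the simultaneous gradient and $H=\nabla\xi$ is the game Hessian. Its block-off-diagonal part is $H_o$, and its symmetric and antisymmetric parts are $S$ and $A$. Given a *schedule* $\boldsymbol\eta=(\eta_1,\dots,\eta_N)$ of positive numbers, PCGD computes

$$\theta_k=\theta_{k-1}-\eta_k\,(I+\eta_kH_o)^{-1}\xi,$$

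with derivatives evaluated at $\theta_{k-1}$. The letters $c,C,\kappa_0$ denote positive absolute constants, which may change from line to line.

**Pairwise zero-sum interactions.** The interactions are *pairwise zero-sum* if $\nabla_{ij}L^i=-(\nabla_{ji}L^j)^\top$ for all $i\ne j$, that is, if $H_o=A$. This covers all two-player zero-sum games. In a quadratic game of this type, one step multiplies the error by

$$T_\eta=(I+\eta A)^{-1}(I-\eta S).$$

Call a pair $(S,A)$ of real matrices of any size *admissible* if $S$ is symmetric, $\mu I\preceq S\preceq\kappa\mu I$, and $A$ is antisymmetric. Define

$$\mathcal R(\boldsymbol\eta)=\sup_{(S,A)\text{ admissible}}\|T_{\eta_N}\cdots T_{\eta_1}\|,\qquad \mathcal R_0(\boldsymbol\eta)=\max_{\mu\le s\le\kappa\mu}\prod_{k=1}^N|1-\eta_ks|.$$

The second quantity is the worst case for $A=0$, so $\mathcal R_0\le\mathcal R$. We call a schedule *stable* if $\mathcal R\le1$. Since $\|(I+\eta A)^{-1}\|\le1$, the best constant schedule has $\mathcal R=\big(\frac{\kappa-1}{\kappa+1}\big)^N$.

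**Proposition 1.** *The supremum defining $\mathcal R$ is unchanged if we allow only two-player zero-sum quadratic games. Moreover, let $\bar\theta$ be a zero of $\xi$ in a game with $C^2$ losses, at which $H_o=A$ and $(S,A)$ is admissible. If $\mathcal R<\rho<1$, then on some neighborhood of $\bar\theta$ each pass through the schedule reduces the distance to $\bar\theta$ by the factor $\rho$.*

*Proof.* Given $(S,A)$, consider the zero-sum game with loss $\frac12x^\top Sx+x^\top Ay-\frac12y^\top Sy$. Its simultaneous gradient is $(Sx+Ay,\,Ax+Sy)$. The subspace $x=y$ is invariant under PCGD, which acts on it by $T_\eta$. For the second claim, $\xi(\bar\theta)=0$ and $H_o$ is continuous, so each step is differentiable at $\bar\theta$ with Jacobian $T_{\eta_k}$. ∎

**Why not general interactions?** If the interactions may be cooperative, there is no acceleration. Let $\kappa>3$ and $\eta\ge2/((\kappa-1)\mu)$, and give two players the common loss

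$$\tfrac{(\kappa+1)\mu}{4}\big((\theta^1)^2+(\theta^2)^2\big)-\theta^1\theta^2/\eta .$$

Then $\mu I\preceq S\preceq\kappa\mu I$, but $I+\eta H_o$ is singular. A schedule that is defined on all such games therefore has only steps below $2/((\kappa-1)\mu)$. When $H=\mu I$, it retains at least a fraction $(1-\frac2{\kappa-1})^N$ of the error.

## 3 Theoretical Results

We begin with the schedule that accelerates. All proofs are in the appendix.

**Theorem 2.** *Let $r\ge2$ be an integer, let $N\ge96r\kappa$, and let $\eta_k=2r/(\mu k)$. Then*

$$\mathcal R(\boldsymbol\eta)\le400\,r\kappa\,(3/\kappa)^{(r-1)/2}.$$

*In particular, if $\kappa\ge\kappa_0$ and $N\ge480\kappa$, the choice $r=\lfloor N/(96\kappa)\rfloor$ gives $\mathcal R(\boldsymbol\eta)\le\exp\!\big(-\frac{N\log\kappa}{700\,\kappa}\big)$.*

By Proposition 1, restarting this schedule improves the local rate of [1] by a factor of order $\log\kappa$ when the interactions are pairwise zero-sum. Our main theorem shows that little more is possible.

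**Theorem 3.** *Let $\kappa\ge\kappa_0$. Every stable schedule satisfies*

$$\mathcal R_0(\boldsymbol\eta)\ge\exp\!\Big(-\frac{CN\log\kappa\,(\log\log\kappa)^C}{\kappa}\Big).$$

*Consequently, the same lower bound holds for $\mathcal R(\boldsymbol\eta)$ for every positive schedule.*

**Theorem 4.** *Let $\kappa\ge\kappa_0$. Every nonincreasing positive schedule satisfies $\mathcal R(\boldsymbol\eta)\ge\exp(-CN\log\kappa/\kappa)$.*

**Example 1.** The Chebyshev schedule of length $N\ge\sqrt\kappa$ has $\mathcal R_0\le e^{-N/\sqrt\kappa}$. By Theorem 3, for large $\kappa$ it is unstable in every one of its $N!$ orderings. For each ordering, there is a strongly convex-concave quadratic game on which a full pass increases some initial error.

**Where the logarithm comes from.** Normalize $\kappa\mu=1$ and consider the truncated sum

$$U(h)=\sum_{k=1}^N\min(\eta_k,h).$$

The number of digits a schedule can gain is at most of order $U(\kappa)/\kappa$. We show that stability forces, up to error terms,

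$$U(h)\le2\,U(\sqrt h).$$

Iterating gives $U(\kappa)\lesssim N\log\kappa$. The harmonic schedule has $U(h)$ proportional to $N\log h$ to leading order, so the constant $2$ cannot be lowered. Any fixed larger constant would give a higher power of $\log\kappa$. The factor $(\log\log\kappa)^C$ comes from the rate at which our constant approaches $2$.

## 4 Conclusion

On quadratic games with pairwise zero-sum interactions, the best predetermined positive schedule speeds up PCGD by a factor $(\log\kappa)^{1+o(1)}$. For a polynomial speedup, one has to leave this model, for instance by adding momentum [10].

The harmonic schedule shows that the logarithm is attainable, but we do not propose it for practice. Our constants are large, and its intermediate iterates can be exponentially large in $\kappa$. We have not removed the factor $(\log\log\kappa)^C$ for non-monotone schedules, and we conjecture that it is unnecessary. Negative, adaptive and player-dependent step sizes are not covered.

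## A Proof of theoretical results

### A.1 The harmonic schedule

*Proof of Theorem 2.* Multiply $S$ and $A$ by $2r/\mu$. The errors then satisfy

$$(k+A)x_k=(k-S)x_{k-1},\qquad 2r\preceq S\preceq\Lambda:=2r\kappa.$$

Let $\|x_0\|=1$. The series $X(z)=\sum_{k\ge1}x_kz^k$ converges for $|z|<1$ and satisfies

$$\mathcal LX:=z\big((1-z)X\big)'+(A+zS)X=zv_0,\qquad v_0=(I-S)x_0.$$

**Flattening the source at $z=1$.** For $0\le j<r$, define $c_j=(S+A-j-1)^{-1}v_j$ and $v_{j+1}=(S-j-2)c_j$. Direct computation gives

$$\mathcal L\big[z(1-z)^jc_j\big]=z(1-z)^jv_j-z(1-z)^{j+1}v_{j+1}.$$

Hence $Y=X-\sum_{j<r}z(1-z)^jc_j$ satisfies $\mathcal LY=z(1-z)^rv_r$. Its coefficient of $z^N$ is still $x_N$.

Write $\|v\|_S^2=v^\top Sv$. Since $S-j-1\succeq S/2$, we have $\|c_j\|_S\le2\|v_j\|_{S^{-1}}$. Since $0\preceq S-j-2\preceq S$, we have $\|v_{j+1}\|_{S^{-1}}\le\|c_j\|_S$. Starting from $\|v_0\|_{S^{-1}}\le\sqrt\Lambda$, we get $\|v_r\|\le2^r\Lambda$.

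**An estimate along rays.** By its differential equation, $Z=(1-z)Y$ continues analytically to $z\notin[1,\infty)$. Put $z=1/\zeta$, and let $\Gamma$ be the circle in the $\zeta$-plane with diameter $[-\frac12,1]$. Fix a point $1+\rho e^{i\psi}\neq1$ on or outside $\Gamma$. With $\sigma=-\cos\psi$, this means $\rho\ge3\sigma/2$.

On the ray $\zeta=1+\tau e^{i\psi}$, $\tau\ge\rho$, we have $|\zeta|\ge\frac12$. Thus $\tau\le3|\zeta|$ and $1+\tau\le5|\zeta|$. Along the ray,

$$-\tau\frac{dZ}{d\tau}=-(A+zS)Z+z(1-z)^{r+1}v_r,$$

and $Z=0$ at $\tau=\infty$. The matrix $A$ does not affect the growth of the norm, because

$$\operatorname{Re}\langle Z,(A+zS)Z\rangle=\operatorname{Re}z\,\langle Z,SZ\rangle.$$

For $\tau\le1$ we have $\operatorname{Re}z\ge\frac12$, so the right side is at least $r\|Z\|^2$. The quantity $\operatorname{Re}z=(1-\tau\sigma)/|\zeta|^2$ is negative only if $\sigma>0$ and $\tau>1/\sigma$, and then $|\operatorname{Re}z|\le9\sigma/\tau$. The total growth exponent is therefore at most

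$$\Lambda\int_{1/\sigma}^\infty\frac{9\sigma}{\tau^2}\,d\tau=9\Lambda\sigma^2\le4\Lambda\rho^2.$$

So the propagator from $\tau$ down to $\rho$ has norm at most $e^{4\Lambda\rho^2}(\rho/\min(\tau,1))^r$. As $|z(1-z)^{r+1}|=\tau^{r+1}/|\zeta|^{r+2}$, variation of constants gives

$$\|Z\|\le\|v_r\|\,\rho^re^{4\Lambda\rho^2}\int_\rho^\infty\frac{\max(1,\tau)^r}{|\zeta|^{r+2}}\,d\tau\le25\cdot10^r\Lambda\,\rho^re^{4\Lambda\rho^2}.$$

**Extracting the coefficient.** At the chosen point, $\|Y\|=\|Z\|\,|\zeta|/\rho$, so $Y$ is bounded near $\zeta=1$ outside $\Gamma$. We may therefore deform Cauchy's formula to

$$x_N=\frac1{2\pi i}\oint_\Gamma Y\,\zeta^{N-1}\,d\zeta.$$

On $\Gamma$ we have $|\zeta|^2=1-\rho^2/3$. Since $N\ge48\Lambda$, this gives $|\zeta|^N\le e^{-8\Lambda\rho^2}$. Hence

$$\|x_N\|\le\tfrac34\cdot25\cdot10^r\Lambda\,\sup_{\rho>0}\rho^{r-1}e^{-4\Lambda\rho^2}\le375\,r\kappa\Big(\frac{100}{16e\kappa}\Big)^{(r-1)/2}.$$

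This proves the first claim. For $r\ge5$ and $\kappa\ge\kappa_0$, the bound is at most $\kappa^{-r/6}$. The stated choice has $r\ge N/(116\kappa)$, which gives the second claim. ∎

### A.2 Two consequences of stability

From now on we normalize $\kappa\mu=1$, assume $\kappa\ge\kappa_0$, and write $d_k=1/\eta_k$. The function $U$ is nondecreasing, and $U(ah)\le aU(h)$ for $a\ge1$.

**Lemma 5.** *For $2\le h\le\kappa$,*

$$\log\mathcal R_0\ge\sum_k\log(1+\eta_k/h)-CU(h)/h.$$

*Proof.* The function $\log\frac{1+y}{|1-y|}$ is $O(y)$ near $0$, locally integrable, and bounded at infinity. So the mean of $\log\frac{1+\eta s}{|1-\eta s|}$ over $s\in[1/h,2/h]$ is at most $C\min(\eta/h,1)$. Sum over the steps. ∎

In particular, $\log\mathcal R_0\ge-CU(\kappa)/\kappa$. Both lower bounds thus reduce to bounding $U(\kappa)$ for stable schedules.

Let $M_s$ be the lower bidiagonal $N\times N$ matrix given by

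$$(M_sx)_1=d_1x_1,\qquad(M_sx)_k=d_kx_k-(d_k-s)x_{k-1}\quad(k\ge2).$$

The next lemma is a duality statement in the style of performance estimation [11, 12].

**Lemma 6.** *If the schedule is stable, there is a matrix $W\succ0$ such that for all $s\in[\mu,1]$, $x_0\in\mathbb R$ and $x\in\mathbb R^N$,*

$$2x^\top W\big(M_sx-(d_1-s)x_0e_1\big)\ge x_N^2-2x_0^2.\tag{1}$$

*Proof.* For $s\in\{\mu,1\}$ and a unit vector $(x_0,x)$, put $y=M_sx-(d_1-s)x_0e_1$. Let $\mathcal K$ be the convex hull of the points $(xy^\top+yx^\top,\ x_N^2-2x_0^2)$. It is compact. We claim that it misses the ray $\{0\}\times[0,\infty)$.

Suppose that a convex combination lies on the ray. Scale its terms by the square roots of their weights and stack them. This gives vectors $X_0,\dots,X_N$, not all zero, and a diagonal matrix $S$ with entries in $\{\mu,1\}$. With $Y_k=d_kX_k-(d_k-S)X_{k-1}$, they satisfy

$$\langle X_j,Y_k\rangle+\langle Y_j,X_k\rangle=0\quad(j,k\ge1),\qquad\|X_N\|^2\ge2\|X_0\|^2.$$

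The map $X_k-Y_k\mapsto X_k+Y_k$ preserves inner products. After adding one dimension, it extends to a rotation $O$. The matrix

$$R_k(O)=(I+O)\big[(d_k+1)I+(d_k-1)O\big]^{-1}$$

depends continuously on $O$ and maps $d_kX_k-Y_k=(d_k-S)X_{k-1}$ to $X_k$.

Rotations without the eigenvalue $-1$ are dense. For these, $R_k(O)=(d_k+A)^{-1}$ with the antisymmetric matrix $A=(I-O)(I+O)^{-1}$. Stability and continuity give $\|X_N\|\le\|X_0\|$. Hence $X_0=0$, and then all $X_k$ vanish. This contradiction proves the claim.

Strict separation now gives a symmetric $W$ and $\nu\ge0$ with

$$2x^\top Wy>\nu(x_N^2-2x_0^2)$$

for $s\in\{\mu,1\}$ and all nonzero $(x_0,x)$. Some nonzero $(x_0,x)$ has $y=0$, so $\nu>0$, and we normalize $\nu=1$. The inequality is affine in $s$, which gives (1). Taking $x_0=0$ shows $WM_1+M_1^\top W\succ0$. The eigenvalues of $M_1$ are positive, so $W\succ0$ by Lyapunov's theorem. ∎

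Factor $W=G^\top G$ with $G$ lower triangular and $G_{kk}>0$. Each $\tilde M_s=GM_sG^{-1}$ is lower triangular with diagonal $(d_k)$. For $s\in[\mu,1]$, its symmetric part is positive semidefinite.

Define the seminorm $|u|_K=(2u^\top\tilde M_\mu u)^{1/2}$, and write $u^k=(u_1,\dots,u_k,0,\dots,0)$. The triangle inequality, and (1) with $x_0=0$, give

$$\sqrt{2d_k}\,|u_k|\le|u^k|_K+|u^{k-1}|_K,\qquad|x_N|\le|Gx|_K.\tag{2}$$

If $d_1=1$, optimizing over $x_0$ in (1) also gives

$$|u^\top Ge_1|\le2|u|_K.\tag{3}$$

### A.3 Nonincreasing schedules

*Proof of Theorem 4.* We may assume that the schedule is stable. Fix $h\in[16e,\kappa/2]$ and let $j$ be the number of steps with $\eta_k\ge h$. Suppose that $j\ge1$. We bound $G_{jj}$ from both sides.

First take $x_0=1$ and $x_k=\prod_{l\le k}\frac{d_l-s}{d_l+1/h}$. Then (1) gives $\|Gx\|\le\sqrt h$ for all $s\in[\frac12,1]$. The coordinate $(Gx)_j$ is a polynomial in $s$ of degree $j$. Its leading coefficient has modulus at least $G_{jj}(h/2)^j$. By Chebyshev's theorem, a monic polynomial of degree $j$ reaches modulus $2\cdot8^{-j}$ on $[\frac12,1]$. Hence

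$$G_{jj}\le\tfrac12\sqrt h\,(16/h)^j.$$

Next let $x$ vanish before index $j$, with $x_k=\prod_{j<l\le k}\frac{d_l-\mu}{d_l-d_j}$ for $k\ge j$. Then $M_\mu x=d_jx$. So $u=Gx$ satisfies $|u^k|_K^2=2d_j\|u^k\|^2$ and $\|u^j\|=G_{jj}$. For $k>j$, the first inequality in (2) becomes

$$\|u^k\|\le\frac{d_k+d_j}{d_k-d_j}\,\|u^{k-1}\|.$$

The second inequality in (2) then gives

$$\prod_{l>j}\frac{d_l-\mu}{d_l+d_j}\le\sqrt{2d_j}\,G_{jj}\le(16/h)^j.$$

For $l>j$ we have $d_l>1/h\ge2\mu$. Taking logarithms yields

$$j\log(h/16)\le(1/h+2\mu)\,U(h).$$

This also holds if $j=0$. For almost every $h$ we have $U'(h)=j$, so

$$(\log U)'(h)\le\frac1{h\log(h/16)}+2\mu.$$

Integrating from $16e$ to $\kappa/2$ gives $U(\kappa)\le CN\log\kappa$. Lemma 5 finishes the proof. ∎

### A.4 Arbitrary schedules

We perturb $M_\mu$ so as to produce a growing solution. Lemma 7 bounds its growth from above, and Lemmas 8 and 9 compare this with lower bounds.

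For $t\ge4$, a *$t$-filter* is an analytic function $\phi$ on the right half-plane with $0\le\operatorname{Re}\phi\le1$ and $0\le\phi(d)\le td$ for real $d>0$. Given a $t$-filter and $|\lambda|<1/t$, define $x$ by

$$x_1=1,\qquad(M_\mu x)_k=\lambda\,\big(\phi(M_1)x\big)_k\quad(k\ge2).\tag{4}$$

This triangular system has a unique solution, which is analytic in $\lambda$.

We use von Neumann's inequality [13] in the following form. Suppose that $M$ has its spectrum in the open right half-plane and $M+M^*\succeq0$. If $f$ is analytic with $\operatorname{Re}f\ge0$ on that half-plane, then $f(M)+f(M)^*\succeq0$.

**Lemma 7.** *Let the schedule be stable with $\eta_1=1$, and let $0<\lambda\le(12t^3)^{-2}$. Then the solution of (4) satisfies*

$$\log|x_N|\le\log(4t)+2(1+C/t)\,\lambda\,U\big(t^2\lambda^{-1/2}\big).$$

*Proof.* Let $\Pi=\phi(\tilde M_1)$. It is lower triangular with diagonal $(\phi(d_k))$. Apply von Neumann's inequality to $\phi$ and to $1-\phi$. This shows that $|u|_\Pi=(u^\top\Pi u)^{1/2}$ is a seminorm with $|u|_\Pi\le\|u\|$. Also $|e_k|_\Pi\le\sqrt{td_k}$.

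The vector $u=Gx$ satisfies $\tilde M_\mu u=\lambda\Pi u+(1-\lambda\phi(1))Ge_1$. Pair this with $u^k$ and use triangularity and (3). We get $|u^k|_K^2\le2\lambda|u^k|_\Pi^2+4|u^k|_K$, and so

$$|u^k|_K\le4+\sqrt{2\lambda}\,|u^k|_\Pi.$$

Put $h=t^2\lambda^{-1/2}$. Call step $l$ *short* if $\eta_l\le h$, and *long* otherwise. Let $F_k=\max_{l\le k}|u^l|_K$, so that $|u_l|\le\sqrt{2\eta_l}\,F_l$ by (2). In $|u^k|_\Pi$, bound the short coordinates together and the long coordinates one at a time. This gives

$$F_k\le4+\Big(4\lambda\sum_{l\le k\text{ short}}\eta_lF_l^2\Big)^{1/2}+2\sqrt{t\lambda}\sum_{l\le k\text{ long}}F_l.\tag{5}$$

Set $\alpha=(1-1/t)^{-1}(1-2/t)^{-2}<6$ and $\gamma_l=2\alpha\lambda\min(\eta_l,h)$. Then $\gamma_l\le1/t$. It follows that

$$4\lambda\eta_l\le(1-2/t)^2(1-e^{-2\gamma_l})\quad\text{for short }l,$$

$$2\sqrt{t\lambda}\le\gamma_lt^{-3/2}\le(1-e^{-\gamma_l})/t\quad\text{for long }l.$$

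Let $\Gamma_k=e^{\gamma_1+\dots+\gamma_k}$ and $Z=\max_kF_k/\Gamma_k$. Substitute $F_l\le Z\Gamma_l$ in (5). Both sums are then bounded by telescoping sums, and we obtain

$$Z\le4+(1-2/t)Z+Z/t.$$

Thus $Z\le4t$. Finally, $|x_N|\le F_N\le4t\,\Gamma_N$ by (2), and $\alpha\le1+C/t$. ∎

In the next two proofs we may assume that $\eta_1=1$, and we may drop additive terms that do not depend on the schedule. Indeed, one step of size $1$ followed by $m$ copies of a stable schedule is stable. We apply the estimate to that schedule, divide by $m$, and let $m\to\infty$. We write $\Delta_k=x_k-x_{k-1}$.

**Lemma 8.** *A stable schedule satisfies $U(h)\le C\big(U(\sqrt h)+N\big)$ for $1\le h\le\kappa$.*

*Proof.* Since $U(ah)\le aU(h)$, it suffices to treat $C\le h\le\kappa/12$. Use (4) with the $4$-filter $\phi(z)=z/(z+2)$ and with $\lambda=1/h\ge12\mu$. Put $w=3(M_1+2)^{-1}x-x$ and $m_k=\frac{d_k-1}{d_k+2}$. Then $w_1=0$, and (4) becomes

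$$w_k=m_k(w_{k-1}-\Delta_k),\qquad d_k\Big(1-\frac\lambda{d_k+2}\Big)\Delta_k=\frac\lambda3\big(x_{k-1}-2m_kw_{k-1}\big)-\mu x_{k-1}.$$

We show by induction that $x_k>0$ and $|w_k|\le x_k/2$.

- If $\eta_k\ge1$, then $|m_k|\le\frac12$. Hence $\Delta_k\ge\lambda\eta_kx_{k-1}/12$, and $|w_k|\le\frac12(\frac12x_{k-1}+\Delta_k)\le x_k/2$.
- If $\eta_k<1$, then $0<m_k\le1-\eta_k$ and $|\Delta_k|\le\lambda\eta_kx_{k-1}$. Hence $|w_k|\le(\frac{1-\eta_k}2+\lambda\eta_k)x_{k-1}\le x_k/2$, as $\lambda\le\frac13$.

These bounds on $\Delta_k$ give $\log x_N\ge c\lambda U(h)-C\lambda N$. Compare with Lemma 7. ∎

Lemma 8 alone bounds $U(\kappa)/N$ by some power of $\log\kappa$. To obtain the sharp constant $2$, we need a filter with $\phi(1)$ close to $1$. Define

$$Q(h)=\sum_k\log(1+\eta_k^2/h^2).$$

**Lemma 9.** *If the schedule is stable, $t\ge4$ and $Ce^{3t}\le h\le\kappa/t$, then*

$$U(h)\le2(1+C/t)\,U(t^2\sqrt h)+Ce^{6t}\big(hQ(h)+N/h\big).$$

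*Proof.* Take

$$\phi(z)=1-\frac2t\int_0^t(1-\tau/t)\,e^{-\tau z}\,d\tau.$$

This function is bounded on the right half-plane, and $\operatorname{Re}\phi(iy)=1-\big(\frac{\sin(ty/2)}{ty/2}\big)^2\in[0,1]$. Also $0\le\phi(d)\le td$. So $\phi$ is a $t$-filter, and $\phi(1)\ge1-2/t$.

**The filter has short memory.** Put $\delta_k=\min(1,\eta_k)$, $D=\operatorname{diag}(e^{\delta_1+\dots+\delta_k})$ and $B=e^{3t}$. The matrix $DM_1D^{-1}$ has diagonal $(d_k)$. Its subdiagonal entries have modulus $|d_k-1|e^{\delta_k}\le d_k+3$. Hence $\|De^{-\tau M_1}D^{-1}\|_{\infty\to\infty}\le e^{3\tau}$, and so

$$\sum_{j<k}|\phi(M_1)_{kj}|\,e^{\delta_{j+1}+\dots+\delta_k}\le B.$$

Define $y_1=0$ and $y_k=e^{-\delta_k}(y_{k-1}+|\Delta_k|)$. For $j<k$ we then have $|x_j-x_{k-1}|\le e^{\delta_{j+1}+\dots+\delta_{k-1}}y_{k-1}$. Since $d_1=1$, the all-ones vector is fixed by $M_1$, so the rows of $\phi(M_1)$ sum to $\phi(1)$. Therefore

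$$\big|(\phi(M_1)x)_k-\phi(1)x_{k-1}-\phi(d_k)\Delta_k\big|\le By_{k-1}.$$

**An upper bound for complex $\lambda$.** Let $|\lambda|\le4/h$, and put $\nu=\lambda\phi(1)-\mu$ and $q_k=\eta_k/h$. Then $|\eta_k\nu|\le5q_k$ and $|\lambda\eta_k\phi(d_k)|\le\min(4q_k,\frac12)$. So (4) gives

$$|\Delta_k|\le Cq_k\big(|x_{k-1}|+By_{k-1}\big),\qquad|\Delta_k-\eta_k\nu x_{k-1}|\le Cq_k\big(q_k|x_{k-1}|+By_{k-1}\big).$$

Let $V_k=|x_k|^2+y_k^2$. Fix a small absolute constant $c$, and suppose first that $Bq_k\le c\,\delta_k$. Then

$$V_k\le(1+2\eta_k\operatorname{Re}\nu+Cq_k^2)|x_{k-1}|^2+CBq_k|x_{k-1}|y_{k-1}+\big(1-\tfrac{\delta_k}2+CBq_k\big)y_{k-1}^2.$$

The middle term is at most $\frac{\delta_k}4y_{k-1}^2+CB^2\frac{q_k^2}{\delta_k}|x_{k-1}|^2$. For small $c$, the resulting coefficient of $y_{k-1}^2$ is at most $1-10q_k\le1+2\eta_k\operatorname{Re}\nu$. As $q_k^2/\delta_k\le q_k^2+h^{-2}$, we obtain

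$$V_k\le\big(1+2\eta_k\operatorname{Re}\nu+CB^2(q_k^2+h^{-2})\big)V_{k-1}.$$

This case includes all steps with $\eta_k\le1$, because $h\ge CB$. Every other step has $q_k\ge c/B$, and for it we use $V_k\le(1+CBq_k)^2V_{k-1}$. In both cases,

$$\tfrac12\log(V_k/V_{k-1})\le\min(\eta_k,h)\operatorname{Re}\nu+CB^2\big(\log(1+q_k^2)+h^{-2}\big).$$

Summing over $k$, the analytic function $g(\lambda)=x_Ne^{-\nu U(h)}$ satisfies

$$\log|g(\lambda)|\le E:=CB^2\big(Q(h)+Nh^{-2}\big)+1\qquad(|\lambda|\le4/h).$$

**A lower bound for one real $\lambda$.** At $\lambda_0=\mu/\phi(1)\in[0,\frac1{2h}]$, the solution of (4) is the all-ones vector and $\nu=0$. So $g(\lambda_0)=1$.

Consider the disc $|\lambda|<4/h$ slit along $[1/h,2/h]$. Seen from $\lambda_0$, the slit has harmonic measure at least an absolute constant $c'>0$. The two-constants theorem [14] gives

$$0=\log|g(\lambda_0)|\le c'\max_{[1/h,\,2/h]}\log|g|+(1-c')E,$$

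where we use that this maximum is at most $E$. So some $\lambda\in[1/h,2/h]$ has $\log|g(\lambda)|\ge-CE$. For this $\lambda$ we have $\nu\ge(1-3/t)\lambda$, and hence

$$\log|x_N|\ge(1-3/t)\,\lambda U(h)-CE.$$

Lemma 7 applies because $h\ge Ce^{3t}$. Compare the two bounds and divide by $(1-3/t)\lambda$. ∎

*Proof of Theorem 3.* Let the schedule be stable, and put $u(\ell)=U(e^\ell)+N$. By Lemma 8,

$$u(2\ell)\le Cu(\ell)\qquad(0\le\ell\le\tfrac12\log\kappa).\tag{6}$$

The term $Q$ is small on average. For $2\le b\le\kappa$,

$$\int_0^bQ(h)\,dh\le\sum_k\big(2b\log(1+\eta_k/b)+\pi\min(\eta_k,b)\big)\le CU(b).\tag{7}$$

The last step is Lemma 5 together with $\mathcal R_0\le1$.

Let $\ell_0$ be a large absolute constant, and let $\ell_0\le\ell\le\frac12\log\kappa$. Apply (7) with $b=e^{2\ell}$, and then (6). This gives some $h$ with

$$\log h\in[\ell,\ell+\sqrt\ell\,],\qquad hQ(h)\le Cu(\ell)/\sqrt\ell.$$

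Apply Lemma 9 to this $h$ with $t=\frac1{24}\log\ell$, so that $e^{6t}=\ell^{1/4}$. With $\ell'=\ell/2+\sqrt\ell$, we obtain

$$u(\ell)\le2\Big(1+\frac C{\log\ell}\Big)u(\ell')+C\ell^{-1/4}u(\ell).$$

For large $\ell_0$, this implies

$$\frac{u(\ell)}\ell\le\Big(1+\frac C{\log\ell}\Big)\frac{u(\ell')}{\ell'},\qquad\ell'\le\tfrac23\ell.$$

Start at $\ell=\frac12\log\kappa$ and iterate until $\ell$ falls below $\ell_0$. At that point $u(\ell)/\ell\le CN$. There are at most $C\log\log\kappa$ iterations, and the $j$-th from the end has $\log\ell\ge cj$. The factors therefore multiply to at most

$$\exp\Big(\sum_{j\le C\log\log\kappa}\frac Cj\Big)\le(\log\log\kappa)^C.$$

One more use of (6) gives $U(\kappa)\le CN\log\kappa\,(\log\log\kappa)^C$. Lemma 5 now yields the bound on $\mathcal R_0$. The bound on $\mathcal R$ follows, since $\mathcal R\ge\mathcal R_0$ and unstable schedules have $\mathcal R>1$. ∎
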